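# A short facetness proof for the consecutive colors clique inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delle Donne and Marenco proved that the consecutive colors clique inequalities induce facets of the minimum-adjacency vertex coloring polytope, provided that the number of colors exceeds the chromatic number and that the sizes of the clique and of the color interval satisfy certain linear bounds. We give a short, self-contained proof of this theorem under slightly weaker bounds. All the solutions needed in the proof come from one construction, which slides equally spaced points along a subdivided segment. Under analogous bounds, the same proof confirms their conjecture on multi-consecutive colors clique inequalities for disjoint, nonadjacent intervals of at least two colors each.

*Keywords:* Frequency assignment, Adjacent colors, Facets

## 1. Introduction

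Two antennas of a wireless network that serve a common area must use different channels, and some interference remains if their channels are neighbors in the spectrum. The *minimum-adjacency vertex coloring problem* models this situation by seeking a proper coloring of a graph in which few edges join consecutive colors. Delle Donne and Marenco [1] introduced the problem and studied an associated polytope. Their main polyhedral result [1, Theorem 1] gives conditions under which the *consecutive colors clique inequalities* induce facets.

The proof in [1] is the only one we know. It is preceded by a computation of the dimension of the polytope, a validity proof that counts runs of used colors, and a characterization of all the solutions attaining equality. Four claims then determine the coefficients of an equation of the face. Each claim needs its own solutions, and the end colors and inner colors of the interval are treated separately.

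In this work we replace these constructions by a single lemma: for any two consecutive colors, a vertex of the clique can move from one to the other within the face. The lemma is proved for all colors at once, with no case analysis. One such move determines the coefficients of the edges of the clique, and it then remains only to show that consecutive colors have equal coefficients. Neither the preliminary dimension computation nor the characterization of the face is needed.

As in [1], we use the standard indirect method for proving facetness. We also keep the two elementary operations used there, namely raising an adjacency variable and moving a vertex to an unused color. The selection rule in our lemma is Madow's systematic sampling [2], and dependent rounding has been used to prove integrality of polyhedra, for instance by Bertsimas, Teo and Vohra [3]. These works supply ideas only, as no result from them is assumed.

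Section 2 recalls the model. Section 3 proves the theorem and extends it to several intervals, and Section 4 contains some final remarks.

## 2. Problem formulation and integer programming model

Let $G=(V,E)$ be a graph with $n$ vertices and $m$ edges, and let $C=\{1,\dots,t\}$ be the set of colors. The *stable-set model* of [1] has a variable $x_{vc}$ for each vertex $v$ and color $c$, and a variable $z_{vw}=z_{wv}$ for each edge $vw$. It minimizes a weighted sum of the $z$-variables subject to

$$\sum_{c\in C}x_{vc}=1\qquad v\in V,\tag{1}$$

$$x_{vc}+x_{wc}\le 1\qquad vw\in E,\ c\in C,\tag{2}$$

$$x_{vc}+x_{wd}\le 1+z_{vw}\qquad vw\in E,\ c,d\in C,\ |c-d|=1,\tag{3}$$

$$(x,z)\in\{0,1\}^{nt+m}.\tag{4}$$

All colorings below are proper. We identify a coloring with the feasible solution in which $x_{vc}=1$ exactly when $v$ has color $c$, and $z_{vw}=1$ exactly when $v$ and $w$ have consecutive colors. Raising a $z$-variable from 0 to 1 preserves feasibility.

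## 3. Polyhedral study

Let $PS(G,C)$ denote the convex hull of the solutions of (1)–(4).

### 3.1. Consecutive colors clique inequalities

Fix a clique $K$ with $k$ vertices, not necessarily maximal, and a set $Q=\{c_1,\dots,c_q\}\subseteq C$ of $q\ge2$ consecutive colors, listed in increasing order. Write $\delta_c=\sum_{v\in K}x_{vc}$, and let $z(K)$ be the sum of the $z$-variables over the edges of $K$. Call a pair $\{c,c+1\}\subseteq C$ *inner* if it is contained in $Q$, and *outer* otherwise.

**Definition 1** ([1]). The *consecutive colors clique inequality* of $K$ and $Q$ is

$$\sum_{\{c,c+1\}\text{ inner}}(\delta_c+\delta_{c+1})\le (q-1)+z(K).\tag{5}$$

The two ends of $Q$ have coefficient 1 and its other colors have coefficient 2, so this is inequality (6) of [1]. The convention $q\ge2$ is implicit there, since the expression in [1] does not give a valid inequality when $c_1=c_q$.

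**Definition 2.** A set of $k$ colors is *tight* if it contains at least one color of every inner pair and at most one color of every outer pair. A coloring is *tight* if the set of colors it uses on $K$ is tight.

**Proposition 1.** *Inequality (5) is valid for $PS(G,C)$, and every tight coloring satisfies it with equality.*

**Proof.** Consider a feasible solution. Since $K$ is a clique, each $\delta_c$ is 0 or 1, and $\sum_{c<t}\delta_c\delta_{c+1}$ counts the edges of $K$ whose ends have consecutive colors. Hence

$$\sum_{\{c,c+1\}\text{ inner}}(\delta_c+\delta_{c+1}-1)\ \le\sum_{\{c,c+1\}\text{ inner}}\delta_c\delta_{c+1}\ \le\ \sum_{c<t}\delta_c\delta_{c+1}\ \le\ z(K).$$

There are $q-1$ inner pairs, so (5) follows. For a tight coloring, all three steps are equalities. □

The next lemma provides every tight set that we need.

**Lemma 1.** *Suppose that $q<2k<t+q-2$. For every color $c<t$ there is a set $R\subseteq C\setminus\{c,c+1\}$ such that both $R\cup\{c\}$ and $R\cup\{c+1\}$ are tight.*

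**Proof.** We first give each color a length in $(0,1)$ so that

$$\text{the total length is }k,\quad\text{inner pairs have length}>1,\quad\text{outer pairs have length}<1.\tag{6}$$

Give length $\frac12+\varepsilon$ to the two ends of $Q$, length $a\in(\frac12,1)$ to its other colors, and length $b\in(0,\frac12-\varepsilon)$ to the colors outside $Q$. The conditions on pairs then hold. As $a$ and $b$ vary, the total length ranges over an interval whose endpoints tend to $q/2$ and $(t+q-2)/2$ as $\varepsilon\to0$. Since $k$ lies strictly between these numbers, it is attained for small $\varepsilon>0$.

Divide $[0,k]$ into segments $I_j=[e_{j-1},e_j]$, $j\in C$, of these lengths, where $0=e_0<\dots<e_t=k$. Moving $e_c$ slightly preserves (6) and keeps all lengths in $(0,1)$. We may therefore assume that $e_c-e_j\notin\mathbb Z$ for every $j\ne c$.

For any $\theta$ such that $\theta+\mathbb Z$ avoids $e_0,\dots,e_t$, put

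$$S(\theta)=\{j\in C:\ I_j\text{ contains a point of }\theta+\mathbb Z\}.$$

Exactly $k$ points of $\theta+\mathbb Z$ lie in $[0,k]$. An interval longer than 1 contains at least one point of $\theta+\mathbb Z$, and an interval shorter than 1 contains at most one. Thus the $k$ points lie in distinct segments, and $S(\theta)$ is tight by (6).

As $\theta$ increases through $e_c$, one point passes from $I_c$ to $I_{c+1}$, and no other point meets an endpoint. The sets $S(\theta)$ just before and just after this passage are the required $R\cup\{c\}$ and $R\cup\{c+1\}$. □

For example, let $t=7$, $k=3$ and $Q=\{3,4,5\}$, with lengths $0.3,\,0.3,\,0.55,\,0.7,\,0.55,\,0.3,\,0.3$. As $\theta$ runs through $(0,1)$, the set $S(\theta)$ takes the values

$$135\to145\to245\to246\to346\to347\to357,$$

and each of the six moves $c\to c+1$ occurs once.

**Theorem 1.** *If $t>\chi(G)$, $t>q$, $t\ge k+4$ and $q<2k<t+q-2$, then (5) induces a facet of $PS(G,C)$.*

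This contains [1, Theorem 1], whose hypotheses are $t>\chi(G)$, $t>q$, $t\ge k+5$ and $q+2\le 2k\le t+q-3$.

**Proof.** Reversing the order of the colors is a symmetry of the model, so, as $t>q$, we may assume that $c_q<t$.

Since $t>\chi(G)$, we can fix a partition of $V$ into $t$ stable sets, called *classes*, at least one of which is empty. Call one empty class the *spare class*. Every bijection from the classes to $C$ gives a coloring, and in this coloring any single vertex may be moved to the color of the spare class. Exactly $k$ classes meet $K$, and the coloring is tight whenever they receive the colors of a tight set, in any order.

Let $F$ be the face induced by (5). By Proposition 1 it contains all tight colorings, so it is nonempty by Lemma 1. Suppose that every point of $F$ satisfies

$$\sum_{v\in V}\sum_{c\in C}\lambda_{vc}x_{vc}+\sum_{vw\in E}\mu_{vw}z_{vw}=\lambda_0.\tag{7}$$

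We show that $(\lambda,\mu)$ is a linear combination of the coefficient vectors of (1) and (5).

**Claim 1** ($\mu_{vw}=0$ *for every edge $vw$ with $v\notin K$*). Color the classes so that the coloring is tight, and move $v$ to the color of the spare class. At least four colors are unused on $K$, so one of them, say $d$, differs by at least 2 from the color of $w$. If the color of $v$ is not $d$, interchange these two colors throughout $G$. This affects neither $K$ nor $w$, and gives a tight coloring with $z_{vw}=0$. Raising $z_{vw}$ to 1 gives another point of $F$, so $\mu_{vw}=0$. □

**Claim 2** (*$\mu$ is constant on the edges of $K$, and $F\ne PS(G,C)$*). Take $R$ from Lemma 1 for $c=c_q$. The pair $\{c-1,c\}$ is inner, and $\{c+1,c+2\}$ is outer if it exists. Since $R\cup\{c+1\}$ is tight, we get $c-1\in R$ and $c+2\notin R$.

Let $v,w$ be any two distinct vertices of $K$; note that $k\ge2$ because $2k>q\ge2$. Give the colors $R\cup\{c\}$ to the classes meeting $K$, with $v$ receiving $c$ and $w$ receiving $c-1$, and give $c+1$ to the spare class. Moving $v$ to $c+1$ produces a second tight coloring. On the edges of $K$, the only change is that $z_{vw}$ drops from 1 to 0. By (7) and Claim 1,

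$$\mu_{vw}=\lambda_{v,c+1}-\lambda_{vc}.$$

The right-hand side does not depend on $w$. Hence edges of $K$ with a common end have the same coefficient, and so all edges of $K$ do. Moreover, raising $z_{vw}$ in the second coloring gives a feasible solution outside $F$. □

By Claims 1 and 2, after adding to (7) a multiple of (5) written as an equation, we may assume that $\mu=0$. Consequently, $\lambda_{vc}=\lambda_{vd}$ whenever moving $v$ from $c$ to $d$ takes one tight coloring to another.

**Claim 3** ($\lambda_{vc}=\lambda_{v,c+1}$ *for every $v\in V$ and every color $c<t$*). Take $R$ from Lemma 1 for $c$. Give the colors $R\cup\{c\}$ to the classes meeting $K$, give $c+1$ to the spare class, and give the remaining colors to the remaining classes. After $v$ is moved to $c+1$, the set of colors on $K$ is $R\cup\{c\}$ or $R\cup\{c+1\}$, so the coloring is still tight.

If the class of $v$ meets $K$, we can choose its color to be $c$, and the claim follows. Otherwise we can choose its color to be a fixed $d\in C\setminus(R\cup\{c,c+1\})$, which gives $\lambda_{vd}=\lambda_{v,c+1}$. Interchanging the roles of $c$ and $c+1$ gives $\lambda_{vd}=\lambda_{vc}$, and the claim follows again. □

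By Claim 3, the remaining vector $(\lambda,0)$ is a combination of the coefficient vectors of (1). Thus the coefficient vectors of the equations valid on $F$ span a space of dimension at most $n+1$. Since the $n$ equations (1) are independent and hold on $PS(G,C)$,

$$\dim F\ \ge\ nt+m-n-1\ \ge\ \dim PS(G,C)-1.$$

The face $F$ is proper by Claim 2, so it is a facet. □

### 3.2. Multi-consecutive colors clique inequalities

Now let $Q=Q^1\cup\dots\cup Q^p$ and $q=|Q|$. Here $Q^1,\dots,Q^p$ are disjoint intervals of at least two colors each, and any two of them are separated by a color outside $Q$. Inner pairs, outer pairs and tight sets are defined from $Q$ as before. The *multi-consecutive colors clique inequality* [1, Definition 3] reads

$$\sum_{\{c,c+1\}\text{ inner}}(\delta_c+\delta_{c+1})\le (q-p)+z(K).\tag{8}$$

Delle Donne and Marenco conjectured that such inequalities induce facets under hypotheses like those for a single interval.

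**Theorem 2.** *Let $Q^1,\dots,Q^p$ be as above. If $t>\chi(G)$, $t>q$, $t\ge k+4$ and $q<2k<t+q-2p$, then (8) induces a facet of $PS(G,C)$.*

**Proof.** There are now $q-p$ inner pairs, so the proof of Proposition 1 applies to (8).

In Lemma 1, give length $\frac12+\varepsilon$ to all $2p$ ends of the intervals, length $a$ to the other colors of $Q$, and length $b$ to the rest. Each outer pair still consists of a color outside $Q$ together with an end or another color outside $Q$, so the conditions on pairs hold. The limiting total lengths become $q/2$ and $(t+q-2p)/2$, and $k$ lies strictly between them. The rest of that proof is unchanged.

Finally, since $t>q$, we may assume after reversing the colors that some $Q^h$ has last color $c<t$. Then $c-1\in Q$ and $c+1\notin Q$. The proof of Theorem 1 applies with this $c$ in Claim 2. □

## 4. Conclusions and future work

The facet theorem of [1] follows from one property of tight sets: each color $c<t$ can be replaced by $c+1$ in some tight set without losing tightness. The bounds $q<2k<t+q-2$ guarantee lengths satisfying (6), and these lengths yield all the replacements.

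We do not claim that the hypotheses of Theorems 1 and 2 are necessary. The case $t=\chi(G)$, which is also left open in [1], would need a different argument, since no spare class is then available.
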